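\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hO}{\hat\Omega}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}

\title{A Short Proof of the Gumbel Limit for the High-Dimensional Hettmansperger--Randles Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Feng and Zhang state a Bahadur representation for the high-dimensional Hettmansperger--Randles location estimator and deduce a Gumbel limit for a max-type test. We give a short proof of both results. The estimator is written exactly as a weighted sum of the true spatial signs, and the unweighted sum is a random scalar multiple of a Gaussian vector. No Hessian expansion or high-dimensional central limit theorem is needed. The remainder bound is smaller, and the moment and dimension conditions are weaker. We add two conditions, each of which justifies a step of the original argument. Examples show that neither can be dropped when, as in that argument, the precision estimator is known only through its error bounds.
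\end{abstract}

\section{Introduction}

The estimator of \citet{HR} (HR) is a spatial median computed after the data have been standardized by a robust scatter estimate. \citet{YFZ}, cited below as YFZ, extended it to high dimensions, starting from a sparse precision estimator of \citet{LF}. Their testing theory rests on a Bahadur representation in the maximum norm (their Lemma 1), which leads to the Gumbel limit of the statistic $T_{MAX}$ (their Theorem 1). These two results are the subject of this paper.

The proof in YFZ follows the route taken by \citet{CPZ} for the ordinary spatial median and by \citet{Liu} for its diagonally scaled version. It obtains a preliminary rate from a second-order expansion of the loss. It then expands the estimating equation, bounds a random Hessian entry by entry, treats the scale estimator separately, and applies a high-dimensional central limit theorem. \citet{Feng} gives an account of such expansions, and \citet{ZFW} study a quadratic HR statistic when the dimension is proportional to the sample size.

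Our proof has three steps. First, a spatial median is a weighted mean. The scale estimator in $T_{MAX}$ cancels the denominator of this mean and leaves a sum $\sum_i\rho_iU_i$ of the true spatial signs. Second, the weights $\rho_i$ can be replaced by one. Cauchy--Schwarz removes the effect of the estimated location, and the contraction inequality removes that of the estimated scatter. The same estimate proves consistency. Third, $\sum_iU_i$ is rotation invariant, so it has exactly the direction of a Gaussian vector.

The ingredients are not new. The weighted-mean identity goes back to \citet{W} and underlies the HR iteration. In high dimensions it is used by \citet{LWYZ}. The closest use is that of \citet{ZZF}, who build a diagonally studentized statistic from it and obtain a Gumbel limit when $n\lesssim p$ and $p^{1/2}\log p=o(n)$. The contraction inequality is taken from \citet{LT}, and the polar decomposition of a Gaussian vector is classical. Our contribution is to combine them for a full, data-dependent precision matrix.

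The statements proved here differ from the printed ones. YFZ use the precision estimator only through quoted error bounds, and we also take such a bound as the input. In that generality the printed statements are false (Proposition~\ref{p:ex}). We therefore add a condition that controls the matrix square root and, for the Gumbel limit, a factor $\log^{1/2}p$ in the rate condition. Our other hypotheses are weaker than theirs. We do not decide whether the two additions can be avoided for the particular output of their algorithm.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

{\bf Notations:} For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the maximum and the sum of the absolute entries, and $\|\cdot\|_{L_1}$ is the largest absolute column sum. For symmetric $D$ we have $\|Dx\|_\infty\le\|D\|_{L_1}\|x\|_\infty$, $\|D\|_\op\le\|D\|_{L_1}$ and $\|D\|_1\le p\|D\|_{L_1}$. Matrix square roots are positive definite. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$, and $C$ is a constant that may change from line to line.

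\section{High-dimensional HR estimator}

We observe independent copies $X_i=\mu+r_i\Sigma^{1/2}U_i$, $i=1,\dots,n$, where $U_i$ is uniform on the unit sphere of $\mathbb R^p$ and $r_i>0$ is independent of $U_i$. Put
\[
\Omega=\Sigma^{-1},\qquad \zeta_1=\E r_1^{-1},\qquad w_i=(\zeta_1r_i)^{-1},
\]
so that $\E w_i=1$. Let $U(x)=x/\|x\|$, with $U(0)=0$.

Let $\hO$ be a positive definite estimator of $\Omega$, which may depend on the data in any way, and write $\Delta=\hO-\Omega$. The HR location equation is
\begin{equation}\label{e:loc}
\sum_{i=1}^nU(\hat\varepsilon_i)=0,\qquad \hat\varepsilon_i=\hO^{1/2}(X_i-\hat\mu).
\end{equation}
Every solution minimizes the convex function $\theta\mapsto\sum_i\|\hO^{1/2}(X_i-\theta)\|$, and we let $\hat\mu$ be any minimizer. The scale estimator is $\hat\zeta_1=n^{-1}\sum_i\|\hat\varepsilon_i\|^{-1}$. The algorithm of YFZ alternates location steps with the scatter update
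\begin{equation}\label{e:update}
\hat\Sigma_+\propto\hO^{-1/2}\mathcal B_h(p\hat S)\hO^{-1/2},\qquad \tr\hat\Sigma_+=p,\qquad \hat S=\frac1n\sum_{i=1}^nU(\hat\varepsilon_i)U(\hat\varepsilon_i)^\top,
\end{equation}
where $\mathcal B_h$ sets to zero the entries $(j,k)$ with $|j-k|>h$, for a fixed $h$.

We call the following conditions the \emph{YFZ assumptions}.
\begin{itemize}
\item $\E(r_1/\sqrt p)^{-k}\asymp1$ for $k=-1,1,2,3,4$, and $w_1$ is uniformly sub-Gaussian.
\item $\tr\Sigma=p$, the eigenvalues of $\Sigma$ lie in a fixed interval $[\eta,\eta^{-1}]$, and $\|\Sigma\|_{L_1}=O(1)$.
\item $\|\Omega\|_{L_1}=O(1)$ and $\max_j\sum_k|\omega_{jk}|^q\le s_0(p)$ for some $0\le q<1$.
\item The spectral norm of $\E\{U(X_1-\mu)U(X_1-\mu)^\top\}$ is bounded away from one.
\end{itemize}
The second condition implies the last, since that norm is at most $\eta^{-2}/p$. Let $\lambda_n=(\log p/n)^{1/2}+p^{-1/2}$ and $a_n=\lambda_n^{1-q}s_0(p)$. The proofs of YFZ use the following bounds, with probability tending to one:
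\begin{equation}\label{e:input}
\|\Delta\|_\infty\le C\lambda_n,\qquad \|\Delta\|_{L_1}\le Ca_n,\qquad p^{-1}\|\Delta\|_F^2\le C\lambda_na_n .
\end{equation}
These are quoted from \citet[Theorem 1]{LF}, where they concern the spatial-sign CLIME estimator. Theorem 2 of the same paper gives them for the spatial-sign graphical lasso, with $a_n\asymp\lambda_n$, under bounded-degree and incoherence conditions. We need only the middle bound.

\section{High-dimensional one-sample location problem}

For testing $H_0:\mu=0$, YFZ propose
\[
T_{MAX}=np\,\hat\zeta_1^{\,2}\|\hO^{1/2}\hat\mu\|_\infty^2-2\log p+\log\log p .
\]

\begin{assu}\label{a1}
{\bf (Radius)} $\E w_1^4=O(1)$ and $\zeta_1^{-1}=O(p^{1/2})$.
\end{assu}
\begin{assu}\label{a2}
{\bf (Scatter and dimension)} $\|\Sigma\|_\op=O(1)$ and $\log p=O(n^{1/3})$.
\end{assu}
\begin{assu}\label{a3}
{\bf (Precision estimator)} $\|\Delta\|_{L_1}=O_p(a_n)$ for a sequence $a_n\gtrsim\lambda_n$ with $a_n\log^{1/2}p\to0$.
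\end{assu}
\begin{assu}\label{a4}
{\bf (Resolvent)} There is a constant $\kappa$ such that $\|(\Omega+tI)^{-1}\|_{L_1}\le\kappa/(1+t)$ for all $t\ge0$.
\end{assu}

Assumptions \ref{a1}--\ref{a3} follow from the hypotheses of Lemma 1 of YFZ together with \eqref{e:input}. Indeed, $\zeta_1^{-1}\le\E r_1$ by Jensen's inequality, and $s_0(p)\ge\omega_{11}^q\ge\eta^q$.

Assumption \ref{a4} is our first addition; YFZ assume it only at $t=0$. Its only role is to transfer the error bound from $\hO$ to $\hO^{1/2}$, a step that YFZ take in the proof of their Lemma 5. It holds, for example, when the eigenvalues lie in $[\eta,\eta^{-1}]$ and $\Omega$ or $\Sigma$ has bounded bandwidth. For banded $\Omega$, argue as in \citet{DMS}. We have $(\Omega+tI)^{-1}=\sum_{k\ge0}(\eta^{-1}+t)^{-k-1}(\eta^{-1}I-\Omega)^k$, and the $k$th power has $O(k+1)$ nonzero entries per column, each of size at most $(\eta^{-1}-\eta)^k$. For banded $\Sigma$, apply this to $\Sigma$ and use $(\Omega+tI)^{-1}=t^{-1}\Sigma(\Sigma+t^{-1}I)^{-1}$.

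\begin{lemma}[Bahadur representation]\label{l:bah}
Under Assumptions \ref{a1}--\ref{a3},
\[
n^{1/2}\Omega^{1/2}(\hat\mu-\mu)=n^{-1/2}\zeta_1^{-1}\sum_{i=1}^nU_i+C_n,\qquad \|C_n\|_\infty=O_p(\delta_n),
\]
where $\delta_n=n^{-1/4}+a_n\log^{1/2}p$. If Assumption \ref{a4} also holds, the same is true with $\hO^{1/2}$ in place of $\Omega^{1/2}$.
\end{lemma}

The remainder stated by YFZ is $(n^{-1/4}+a_n)\log^{1/2}(np)$, which is larger than $\delta_n$.

\begin{lemma}[Gaussian approximation]\label{l:gauss}
Under Assumptions \ref{a1}--\ref{a4} there is, on an extension of the probability space, a vector $G\sim N(0,I_p)$ such that
\[
\|(np)^{1/2}\hat\zeta_1\hO^{1/2}(\hat\mu-\mu)-G\|_\infty=O_p(\delta_n).
\]
\end{lemma}

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $a_n\log p\to0$. Under $H_0$, for every $x\in\mathbb R$,
\[
\pr(T_{MAX}\le x)\to\exp(-\pi^{-1/2}e^{-x/2}).
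\]
\end{theorem}

The theorem allows $\log p=o(n^{1/3})$, where the Gaussian approximation of YFZ requires $\log p=o(n^{1/5})$. The condition $a_n\log p\to0$ is our second addition. The proof of their Lemma 2 needs it too, since Nazarov's inequality multiplies their remainder by $\log^{1/2}p$. It is automatic when $a_n\asymp\lambda_n$ and $\log p=o(n^{1/3})$.

The next two results are not used in the proof of Theorem~\ref{t:main}. The first shows that Assumption~\ref{a3} survives any fixed number of HR scatter updates, provided \eqref{e:loc} is solved before each.

\begin{prop}\label{p:update}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, $\tr\Sigma=p$ and $\|\Omega\|_{L_1}=O(1)$. Then $\hat\Sigma_+$ in \eqref{e:update} is positive definite with probability tending to one, and $\|\hat\Sigma_+^{-1}-\Omega\|_{L_1}=O_p(a_n)$.
\end{prop}

The second shows that neither addition can be dropped. It also explains why we leave out the normal limit that YFZ state for $T_{SUM}=(p/2)^{1/2}(n\hat\zeta_1^{\,2}\hat\mu^\top\hO\hat\mu-1)$.

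\begin{prop}\label{p:ex}
Each of the following can occur under $H_0$ while the YFZ assumptions and \eqref{e:input} hold, $\log p=o(n^{1/5})$ and $a_n\log^{1/2}p\to0$.
\begin{itemize}
\item[(a)] Assumption \ref{a4} holds, but $T_{MAX}\to\infty$ in probability.
\item[(b)] $a_n\log p\to0$, but $T_{MAX}\to\infty$ in probability and the representation with $\hO^{1/2}$ fails.
\item[(c)] $\hO=\Omega=I$, but $T_{SUM}\to\infty$ in probability.
\end{itemize}
\end{prop}

The estimators in (a) and (b) are artificial. They show what can be deduced from \eqref{e:input}, and say nothing against a particular algorithm.

\section{Conclusion}

One uniform estimate for a weighted sum of spatial signs gives the consistency of the HR location estimator, its linear expansion and the rate of its scale estimator. Rotation invariance then reduces the null law of $T_{MAX}$ to that of a maximum of independent normal variables. Removing our two additions for a specific precision estimator, or iterating the scatter update to convergence, would require information beyond \eqref{e:input}.

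\section{Appendix}

Throughout, we write
\[
Z=\Big(\frac pn\Big)^{1/2}\sum_{i=1}^nU_i,\qquad W=(np)^{1/2}\hat\zeta_1\Omega^{1/2}(\hat\mu-\mu),\qquad A=\hO^{1/2}\Sigma^{1/2},
\]
and $y_i=p^{1/2}U_i$, $z_i=\Sigma^{1/2}y_i$. Under $H_0$, $T_{MAX}=\|AW\|_\infty^2-2\log p+\log\log p$.

\subsection{The lemmas to be used}

We use three textbook inequalities. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs and let $\ell\ge2$.
\begin{itemize}
\item \emph{Khintchine:} $\E|\sum_i\sigma_ic_i|^\ell\le(\ell\sum_ic_i^2)^{\ell/2}$ for real $c_i$.
\item \emph{Contraction} \citep[Theorem 4.12]{LT}: if $T\subset\mathbb R^n$ is bounded and each $\psi_i$ is $1$-Lipschitz with $\psi_i(0)=0$, then $\E\sup_{t\in T}|\sum_i\sigma_i\psi_i(t_i)|^\ell\le2^\ell\,\E\sup_{t\in T}|\sum_i\sigma_it_i|^\ell$.
\item \emph{Gaussian concentration} \citep[Theorem 5.5 and Section 2.5]{BLM}: if $f_1,\dots,f_N$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\E\max_kf_k\le\max_k\E f_k+(2\log N)^{1/2}$.
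\end{itemize}

\begin{lemma}\label{l:sphere}
We have $\|Z\|^2/p=1+O_p(p^{-1/2})$, and $Z=\{1+O_p(p^{-1/2})\}G$ for some $G\sim N(0,I_p)$, the factor being a positive scalar. In particular, $\|Z\|_\infty=O_p(\log^{1/2}p)$.
\end{lemma}

\begin{lemma}\label{l:contr}
Under Assumption \ref{a2}, $K:=\max_j\max(n^{-1}\sum_iy_{ij}^6,\ n^{-1}\sum_iz_{ij}^6)^{1/6}=O_p(1)$. Moreover, for a fixed Lipschitz function $\varphi$ with $\varphi(0)=0$ and any positive sequence $b_n$,
\[
\sup_{\|D\|_1\le pb_n}\Big\|n^{-1/2}\sum_{i=1}^n\varphi(z_i^\top Dz_i/p)\,y_i\Big\|_\infty=O_p(b_n\log^{1/2}p).
\]
\end{lemma}

\begin{lemma}\label{l:key}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $\|\Delta\|_\op=o_p(1)$ and $\|\Delta\|_1=O_p(pb_n)$, where $b_n\log^{1/2}p\to0$. Then
\[
\|W-Z\|_\infty=O_p(n^{-1/4}+p^{-1/2}+b_n\log^{1/2}p),\qquad \hat\zeta_1/\zeta_1=1+O_p(n^{-1/2}+\|\Delta\|_\op).
\]
\end{lemma}

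\begin{lemma}\label{l:root}
Under Assumption \ref{a4}, $\|\Sigma^{1/2}\|_{L_1}\le\kappa$. If also $\kappa\|\Delta\|_{L_1}\le1/2$, then $\|\hO^{1/2}-\Omega^{1/2}\|_{L_1}\le\kappa^2\|\Delta\|_{L_1}$, and hence $\|(A-I)x\|_\infty\le\kappa^3\|\Delta\|_{L_1}\|x\|_\infty$ for all $x$.
\end{lemma}

\subsection{Proof of main lemmas}

\subsubsection{Proof of Lemma \ref{l:sphere}}
\begin{proof}
We have $\|Z\|^2/p=1+2n^{-1}\sum_{i<k}U_i^\top U_k$. The summands are centered and uncorrelated with variance $1/p$, so $\|Z\|^2/p$ has mean one and variance at most $2/p$. Since $Z$ is rotation invariant, $Z/\|Z\|$ is uniform on the sphere. Take an independent $R\sim\chi_p$ and put $G=RZ/\|Z\|$. Then $G\sim N(0,I_p)$ and $\|Z\|/R=1+O_p(p^{-1/2})$.
\end{proof}

\subsubsection{Proof of Lemma \ref{l:contr}}
\begin{proof}
Let $g_i=R_iU_i\sim N(0,I_p)$, with independent $R_i\sim\chi_p$. For a unit vector $v$, the function $\{\sum_i(v^\top g_i)^6\}^{1/6}$ is $1$-Lipschitz in $(g_1,\dots,g_n)$ and has mean at most $(15n)^{1/6}$. Its maximum over $2p$ fixed unit vectors therefore has mean at most $(15n)^{1/6}+\{2\log(2p)\}^{1/2}=O(n^{1/6})$. This maximum is convex and homogeneous, and $\E(g_i\mid U_1,\dots,U_n)=(\E R_1)U_i$ with $\E R_1\asymp p^{1/2}$. By Jensen's inequality, the bound $O(n^{1/6})$ also holds with $y_i$ in place of $g_i$. The rows of $I$ and $\Sigma^{1/2}$ have bounded length, so $\E K=O(1)$.

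For the second claim we may assume that $\varphi$ is $1$-Lipschitz. Replacing each $U_i$ by $\sigma_iU_i$ preserves the joint law and changes neither $K$ nor $z_i^\top Dz_i$. Condition on the $U_i$ and take $\ell=2\lceil\log p\rceil$. For each $j$, apply contraction with $t_i=y_{ij}z_i^\top Dz_i/p$ and $\psi_i(t)=y_{ij}\varphi(t/y_{ij})$; almost surely no $y_{ij}$ is zero. Since $|\sum_i\sigma_it_i|\le b_n\max_{k,l}|\sum_i\sigma_iy_{ij}z_{ik}z_{il}|$,
\begin{align*}
\E_\sigma\max_j\sup_D\Big|\sum_i\sigma_iy_{ij}\varphi(z_i^\top Dz_i/p)\Big|^\ell
&\le(2b_n)^\ell\sum_{j,k,l}\E_\sigma\Big|\sum_i\sigma_iy_{ij}z_{ik}z_{il}\Big|^\ell\\
&\le p^3\{2b_n(\ell n)^{1/2}K^3\}^\ell .
\end{align*}
The last step uses Khintchine's inequality and the H\"older bound $\sum_iy_{ij}^2z_{ik}^2z_{il}^2\le nK^6$. As $p^{3/\ell}\le e^{3/2}$, Markov's inequality gives the claim.
\end{proof}

\subsubsection{Proof of Lemma \ref{l:key}}
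\begin{proof}
Let $B=A^\top A=I+\Sigma^{1/2}\Delta\Sigma^{1/2}$ and $\beta=\|B-I\|_\op\le C\|\Delta\|_\op$. Write a candidate location as $\mu+\zeta_1^{-1}\Sigma^{1/2}u$. The loss becomes $L(u)=\sum_ir_i\|A(U_i-w_iu)\|$, and it is minimized at $\hat u=\zeta_1\Omega^{1/2}(\hat\mu-\mu)$. Define
\[
\rho_i(u)=\frac1{\|A(U_i-w_iu)\|},\qquad \gamma(u)=\frac1n\sum_iw_i\rho_i(u),\qquad S(u)=n^{-1/2}\sum_i\rho_i(u)y_i .
\]
Wherever all the $\rho_i(u)$ are finite,
\begin{equation}\label{e:grad}
\nabla L(u)=\zeta_1^{-1}(n/p)^{1/2}B\{(np)^{1/2}\gamma(u)u-S(u)\}.
\end{equation}

\emph{Step 1: removing the weights.} All bounds in this step are uniform over the ball $\|u\|\le2n^{-1/2}$. We have $\max_iw_i\le(\sum_iw_i^4)^{1/4}=O_p(n^{1/4})$. So, with probability tending to one, $\beta\le1/2$ and $w_i\|u\|\le1/2$ for all $i$ and $u$. On this event
\[
\rho_i(u)^{-2}=U_i^\top BU_i-2w_iU_i^\top Bu+w_i^2u^\top Bu\ge1/8 .
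\]
Since $x^{-1/2}$ is Lipschitz on $[1/8,\infty)$,
\begin{equation}\label{e:rho}
|\rho_i(0)-1|\le C\beta,\qquad |\rho_i(u)-\rho_i(0)|\le C(w_i|U_i^\top Bu|+w_i^2/n).
\end{equation}
The matrix $M=\sum_iw_i^2U_iU_i^\top$ has mean $(n/p)(\E w_1^2)I$, and $\E\|M-\E M\|_F^2\le n\E w_1^4$. Hence $\|M\|_\op=O_p(n/p+n^{1/2})$, and
\begin{equation}\label{e:l2}
\sum_i\{\rho_i(u)-\rho_i(0)\}^2\le C\Big(\frac{\|M\|_\op}n+\frac1{n^2}\sum_iw_i^4\Big)=O_p(p^{-1}+n^{-1/2}).
\end{equation}
By Cauchy--Schwarz and $n^{-1}\sum_iy_{ij}^2\le K^2$, this gives $\|S(u)-S(0)\|_\infty=O_p(p^{-1/2}+n^{-1/4})$.

Next, $\rho_i(0)-1=\varphi(z_i^\top\Delta z_i/p)$ with $\varphi(x)=\max(1+x,1/2)^{-1/2}-1$. Lemma~\ref{l:contr}, applied with large constant multiples of $b_n$, gives $\|S(0)-Z\|_\infty=O_p(b_n\log^{1/2}p)$. Therefore
\begin{equation}\label{e:unif}
\|S(u)-Z\|_\infty=O_p(n^{-1/4}+p^{-1/2}+b_n\log^{1/2}p),\qquad \gamma(u)=1+O_p(n^{-1/2}+\beta).
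\end{equation}
The bound on $\gamma$ follows from $n^{-1}\sum_iw_i=1+O_p(n^{-1/2})$, the first part of \eqref{e:rho}, and Cauchy--Schwarz with \eqref{e:l2}.

\emph{Step 2: locating the minimizer.} By \eqref{e:unif} and Lemma~\ref{l:sphere}, uniformly on the ball,
\[
\|S(u)\|\le\|Z\|+p^{1/2}\|S(u)-Z\|_\infty=p^{1/2}\{1+o_p(1)\}.
\]
Hence, uniformly on its boundary $\|u\|=2n^{-1/2}$,
\[
u^\top B\{(np)^{1/2}\gamma(u)u-S(u)\}\ge(p/n)^{1/2}\{4-2+o_p(1)\}.
\]
So, with probability tending to one, the outward derivative of the convex function $L$ is positive on the whole boundary. Then $\hat u$ lies inside the ball, where $L$ is differentiable, and \eqref{e:grad} vanishes at $\hat u$. Since $\gamma(\hat u)=\hat\zeta_1/\zeta_1$, we obtain the exact identity
\begin{equation}\label{e:exact}
W=(np)^{1/2}\gamma(\hat u)\hat u=S(\hat u).
\end{equation}
Both claims now follow from \eqref{e:unif}.
\end{proof}

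\subsubsection{Proof of Lemma \ref{l:root}}
\begin{proof}
Let $Q_t=(\Omega+tI)^{-1}$ and $\hat Q_t=(\hO+tI)^{-1}=(I+Q_t\Delta)^{-1}Q_t$. When $\kappa\|\Delta\|_{L_1}\le1/2$, a Neumann series gives $\|\hat Q_t\|_{L_1}\le2\kappa/(1+t)$. The formula $x^{-1/2}=\pi^{-1}\int_0^\infty t^{-1/2}(x+t)^{-1}dt$, and the same formula multiplied by $x$, yield
\[
\Sigma^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}Q_t\,dt,\qquad \hO^{1/2}-\Omega^{1/2}=\frac1\pi\int_0^\infty t^{1/2}\hat Q_t\Delta Q_t\,dt .
\]
Take norms, using $\int_0^\infty t^{-1/2}(1+t)^{-1}dt=\pi$ and $\int_0^\infty t^{1/2}(1+t)^{-2}dt=\pi/2$. Finally, $A-I$ is the product of the symmetric matrices $\hO^{1/2}-\Omega^{1/2}$ and $\Sigma^{1/2}$.
\end{proof}

\subsubsection{Proof of Lemmas \ref{l:bah} and \ref{l:gauss}}
\begin{proof}
Lemma~\ref{l:key} applies with $b_n=a_n$. It gives $\|W-Z\|_\infty=O_p(\delta_n)$ and $\zeta_1/\hat\zeta_1=1+O_p(a_n)$. By Lemma~\ref{l:sphere}, $\|W\|_\infty=O_p(\log^{1/2}p)$, so $\|(\zeta_1/\hat\zeta_1)W-Z\|_\infty=O_p(\delta_n)$. Multiplying by $(p^{1/2}\zeta_1)^{-1}=O(1)$ gives the first representation. Under Assumption~\ref{a4}, Lemma~\ref{l:root} gives $\|AW-W\|_\infty=O_p(a_n\log^{1/2}p)$, so the same argument applies to $AW$. This proves Lemma~\ref{l:bah}.

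Finally, $\|Z-G\|_\infty=O_p(p^{-1/2}\log^{1/2}p)=O_p(\delta_n)$. Hence $\|AW-G\|_\infty=O_p(\delta_n)$, which is Lemma~\ref{l:gauss}.
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{t:main}}
\begin{proof}
By Lemma~\ref{l:gauss},
\[
\|AW\|_\infty^2-\|G\|_\infty^2=O_p(\delta_n\log^{1/2}p)=O_p(n^{-1/4}\log^{1/2}p+a_n\log p)=o_p(1).
\]
For $t=x+2\log p-\log\log p$, the normal tail formula gives $p\,\pr(G_1^2>t)\to\pi^{-1/2}e^{-x/2}$. Thus $\pr(\|G\|_\infty^2\le t)=\{1-\pr(G_1^2>t)\}^p\to\exp(-\pi^{-1/2}e^{-x/2})$, and Slutsky's lemma completes the proof.
\end{proof}

\subsubsection{Proof of Proposition \ref{p:update}}
\begin{proof}
Write $\rho_i=\rho_i(\hat u)$. Then $p^{1/2}U(\hat\varepsilon_i)=Ax_i$, where $x_i=\rho_i(y_i-w_ip^{1/2}\hat u)$. By \eqref{e:exact}, $p^{1/2}\|\hat u\|_\infty=O_p(\lambda_n)$. By \eqref{e:rho}, $|\rho_i-1|\le O_p(a_n)(1+w_i)$. Hence, uniformly in $i$ and $j$,
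\[
|x_{ij}-y_{ij}|\le O_p(a_n)(1+w_i)(1+|y_{ij}|).
\]
Since $n^{-1}\sum_iw_i^4$ and $K$ are $O_p(1)$, Cauchy--Schwarz gives $\max_jn^{-1}\sum_i(x_{ij}-y_{ij})^2=O_p(a_n^2)$. The $y_{ij}$ are uniformly sub-Gaussian, so Bernstein's inequality and a union bound give $\|n^{-1}\sum_iy_iy_i^\top-I\|_\infty=O_p(\lambda_n)$. Another use of Cauchy--Schwarz gives $\|n^{-1}\sum_ix_ix_i^\top-I\|_\infty=O_p(a_n)$, and Lemma~\ref{l:root} then gives $\|p\hat S-I\|_\infty=O_p(a_n)$.

As $h$ is fixed, $F=\mathcal B_h(p\hat S)$ satisfies $\|F-I\|_{L_1}=O_p(a_n)$, so it is positive definite with probability tending to one. Lemma~\ref{l:root} and $\Omega^{1/2}=\Omega\Sigma^{1/2}$ show that $\|\hO^{1/2}\|_{L_1}=O_p(1)$. Thus $\|\hO^{1/2}F^{-1}\hO^{1/2}-\Omega\|_{L_1}=O_p(a_n)$. The inverse of $\hO^{1/2}F^{-1}\hO^{1/2}$ is then within $O_p(a_n)$ of $\Sigma$ in spectral norm, so normalizing its trace multiplies it by $1+O_p(a_n)$.
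\end{proof}

\subsubsection{Proof of Proposition \ref{p:ex}}
\begin{proof}
Let $r_i/\sqrt p$ be uniform on $[1,2]$, so that $w_i$ is bounded. Take $q=0$ and $s_0(p)=a_n/\lambda_n$, with $a_n$ chosen below. In each case $\|\Delta\|_\infty=o(\lambda_n)$ and $\|\Delta\|_{L_1}=o(a_n)$. This gives \eqref{e:input} eventually for any $C>0$, because $p^{-1}\|\Delta\|_F^2\le\|\Delta\|_\infty\|\Delta\|_{L_1}$.

(a) Let $n=p$, $\Omega=I$, $a_n=\log^{-2/3}p$, $\alpha=\log^{-3/4}p$ and $k=\lceil\sqrt p\rceil$. Let $s_j$ be the sign of $Z_j$ for the $k$ coordinates with the largest $|Z_j|$, and zero otherwise. Define $\hO^{1/2}=I+\alpha ss^\top/k$. Then $\Delta=(2\alpha+\alpha^2)ss^\top/k$ has the required bounds. Lemma~\ref{l:key} applies with $b_n=p^{-1/2}$, and with Lemma~\ref{l:sphere} it gives $\|W-G\|_\infty=O_p(p^{-1/4})$.

The number of $j$ with $|G_j|\ge\frac12\log^{1/2}p$ is binomial with mean $p^{7/8+o(1)}$, so it exceeds $k$ with probability tending to one. Since $Z$ is a positive multiple of $G$, we then have $s^\top G/k\ge\frac12\log^{1/2}p$. The coordinate at which $|G_j|$ is largest now shows that
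\[
\|AW\|_\infty\ge\|G\|_\infty+\tfrac12\alpha\log^{1/2}p-O_p(p^{-1/4}).
\]
As $\alpha\log p\to\infty$, it follows that $T_{MAX}\to\infty$.

(b) We use the difference between the $\ell^2$ and $\ell^\infty$ spectra of a tree, as in \citet{T}. Take a rooted tree of depth $d$ in which the root $o$ has one child and every other non-leaf vertex has five. It has $m\le5^d$ vertices, and its adjacency matrix $N$ has $\|N\|_{L_1}\le6$. Let $\tau=\mathrm i/2$, and let $\xi$ be the vector equal to $\tau^k$ at depth $k$. Since $\tau^{-1}+5\tau=\tau$, the vector $(N-\tau I)\xi$ vanishes except at the leaves, where it is $O(2^{-d})$.

The matrix $H=e^{2\pi N}$ is positive definite, and $\|H^{\pm1}\|_{L_1}\le e^{12\pi}$. As $e^{2\pi\tau}=-1$,
\[
(H+I)\xi=\Big(\int_0^{2\pi}e^{(2\pi-t)\tau}e^{tN}dt\Big)(N-\tau I)\xi .
\]
Thus $v=\operatorname{Re}\xi$ satisfies $v_o=\|v\|_\infty=1$ and $\|(H+I)v\|_\infty=O(2^{-d})$.

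Let $n=p=5^{4d}$ and $a_n=\log^{-2}p$, so that $s_0(p)\ge m$ eventually. Define $f\in\mathbb R^{p-m}$ by $f_j=(\log p)\operatorname{sign}(Z_{m+j})/(p-m)$, and put
\[
\Omega^{1/2}=\begin{pmatrix}H&0\\0&I\end{pmatrix},\qquad
\hO^{1/2}=\begin{pmatrix}H&vf^\top\\fv^\top&I\end{pmatrix}.
\]
The second matrix is positive definite for large $d$, since $\|v\|\|f\|\to0$. Squaring gives
\[
\Delta=\begin{pmatrix}\|f\|^2vv^\top&(H+I)vf^\top\\fv^\top(H+I)&\|v\|^2ff^\top\end{pmatrix},
\]
so $\|\Delta\|_\infty=O(p^{-1}\log^2p)$ and $\|\Delta\|_{L_1}=O(2^{-d}\log p)=o(a_n)$. Multiplying $\Omega$ and $\hO$ by a common factor tending to one makes $\tr\Sigma=p$ and leaves $A$ unchanged. The YFZ assumptions then hold, and Lemma~\ref{l:key} gives $\|W-Z\|_\infty=o_p(1)$. By Lemma~\ref{l:sphere} and the law of large numbers,
\[
(AW)_o=W_o+\sum_jf_jW_{m+j}=\{(2/\pi)^{1/2}+o_p(1)\}\log p .
\]
Since $\|Z\|_\infty=O_p(\log^{1/2}p)$ and $\hat\zeta_1/\zeta_1\to1$ in probability, both claims follow.

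(c) Let $p=n^6$ and $a_n=\lambda_n$. The Gram matrix $\Gamma=(U_i^\top U_k)$ satisfies $\|\Gamma-I_n\|_F=O_p(np^{-1/2})=O_p(n^{-2})$. Write $\rho=(\rho_i(\hat u))_{i\le n}$ and $\gamma=\gamma(\hat u)$. By \eqref{e:rho} and \eqref{e:unif}, $\gamma$ and all the $\rho_i$ are $1+o_p(1)$, uniformly in $i$. By \eqref{e:exact}, $\hat u=(n\gamma)^{-1}\sum_i\rho_iU_i$, so $nU_i^\top\hat u$ and $n\|\hat u\|^2$ are also $1+o_p(1)$, uniformly in $i$. Hence
\[
\rho_i^2=\|U_i-w_i\hat u\|^{-2}=1+\frac{2w_i-w_i^2+o_p(1)}n,\qquad
\frac{\|W\|^2}p=\frac{\rho^\top\Gamma\rho}n=1+\frac{2-\E w_1^2+o_p(1)}n .
\]
Here $\E w_1^2=1/(2\log^22)<2$. Therefore $T_{SUM}=(p/2)^{1/2}(\|W\|^2/p-1)\to\infty$.
\end{proof}

\end{document}
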